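\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\K}{\mathcal K}
\newcommand{\Cl}{\mathfrak C}
\newcommand{\im}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}

\title{Characterizing measures by small balls: curved product geometries and the exact sets of separating radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines which radii are needed to identify a Borel probability measure from its values on balls. Van Delft showed that balls of all radii suffice on every complete separable subset of a Hilbert space. We prove that balls with radii in a set $R$ suffice on all such subsets if and only if $R$ is dense in some interval $(0,r_0)$. Under the same condition, the conclusion holds on every subset of a finite Riemannian product of Hilbert spaces, Hilbert spheres, Hilbert projective spaces and coverings of compact real-analytic manifolds. Some of these products carry no nonconstant continuous positive definite kernel that is a function of the distance. The individual ball masses are not needed either: one signed correlation integral, observed near zero, decides whether two measures coincide. Necessity follows from an explicit compact subset of $\ell^2$ with two mutually singular probability measures that agree on all balls whose radii avoid arbitrarily thin neighborhoods of a prescribed null sequence.
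\end{abstract}

\noindent\textbf{\textit{AMS subject classification:}} Primary 60B05, 28C15; Secondary 46E22, 62G20.

\section{Introduction}

Many data objects have several components with different geometries. A curve may be recorded together with a direction, a covariance matrix, or a density viewed as a point of the Hilbert sphere. Distance-based inference for such objects requires that laws be determined by their values on balls, which is called the \emph{ball property}. In practice the available centers lie in the unknown set that carries the data. The property is therefore needed on every subset of the ambient space, and subsets do not inherit it in general.

Van Delft \cite[Theorem 2.10]{vD26a} proved that every complete separable metric space isometric to a subset of a Hilbert space has the ball property. This result uses all radii, and its proof needs a positive definite kernel that is a function of the distance. Consider, however, the cylinder $\mathbb S^1\times\ell^2$ with its geodesic metric, which models a curve paired with an angle. Every continuous kernel of this kind on the cylinder is constant (Example~\ref{ex:cyl}). Covering arguments are also unavailable, because Vitali-type theorems fail in $\ell^2$ \cite{Preiss}.

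We strengthen van Delft's theorem in three respects. Hilbert space is replaced by a class of curved, possibly infinite-dimensional product spaces that includes the cylinder. Only radii below an arbitrary threshold are used. Finally, the ball masses are replaced by a single function of the radius. We also show that the condition on the radii is necessary. Here infinite dimension makes a difference. On subsets of $\mathbb R^n$, any sequence of radii tending to zero suffices, by the Besicovitch differentiation theorem. On compact subsets of $\ell^2$, identification can fail once arbitrarily thin neighborhoods of one such sequence are omitted.

Section~\ref{sec:geo} reviews the known separating classes, and then states and proves the main theorem. Section~\ref{sec:inf} derives a consistent discrepancy measure for nonstationary processes. The estimate needed for finite-dimensional manifolds is proved in the Appendix.

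\section{Geometric framework and separating classes of small balls}\label{sec:geo}

Throughout, $(S,d)$ is a separable metric space and all measures are Borel. Write $B_r(x)=\{y\in S:d(x,y)<r\}$ and, for $R\subset(0,\infty)$,
\[
\mathbf B_R=\{B_r(x):x\in S,\ r\in R\}.
\]
We call $\mathbf B_R$ \emph{separating} if any two probability measures that agree on it are equal. The \emph{correlation integral} of a finite signed measure $\eta$ is
\begin{equation}\label{eq:K}
\K_\eta(r)=\iint 1\{d(x,y)<r\}\,\eta(dx)\,\eta(dy)=\int\eta(B_r(x))\,\eta(dx).
\end{equation}
If $X,X'\sim\mu$ and $Y,Y'\sim\nu$ are independent, then
\[
\K_{\mu-\nu}(r)=\mathbb P(d(X,X')<r)+\mathbb P(d(Y,Y')<r)-2\,\mathbb P(d(X,Y)<r).
\]

Davies \cite{Davies} found a compact space without the ball property. When centers range over a whole linear space, the property holds in separable Banach spaces \cite{PT}, and Christensen \cite{Chr} showed that small balls suffice in Hilbert space. These theorems say nothing about balls centered in a given subset. For subsets, the results of Lyons \cite{Lyons} and of Dubey, Chen and M\"uller \cite[Proposition 1]{DCM} give the ball property, with all radii, if some power of the metric is conditionally negative definite. Directionally limited spaces are treated in \cite{Wang}. The recent article \cite{vD26b} characterizes the ball property through shattering and $\lambda$-systems. Apart from spaces with a uniform measure, it lists Banach spaces and subsets of Hilbert spaces as the main infinite-dimensional classes known to have the property. Identification through inter-point distances goes back to \cite{MPB}, and was extended in \cite{BMP} under regularity conditions on the distance and the laws. No conditions on the laws are imposed below.

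\subsection{Characterization of the separating sets of radii}

\begin{definition}\label{def:C}
Let $\Cl$ be the smallest class of metric spaces that contains
\begin{enumerate}[label=(\alph*)]
\item all separable Hilbert spaces;
\item their unit spheres and their real or complex projective spaces, with the geodesic metric;
\item all sets $\Pi^{-1}(K)\subset M$ with the distance of $M$, where $\Pi:M\to M_0$ is a Riemannian covering of connected finite-dimensional real-analytic Riemannian manifolds and $K\subset M_0$ is compact;
\end{enumerate}
and that is closed under the following operations:
\begin{enumerate}[label=(\alph*),resume]
\item passing to an isometric copy of a subset, or multiplying the metric by a positive constant;
\item forming $S_1\times S_2$ with the metric $(d_1^2+d_2^2)^{1/2}$;
\item replacing $d$ by a metric $d'$ with $d'\wedge r=d\wedge r$ for some $r>0$.
\end{enumerate}
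\end{definition}

Taking for $\Pi$ the identity gives all compact subsets of analytic Riemannian manifolds. Every simply connected Riemannian symmetric space covers a compact manifold \cite{Borel}, so (c) also includes hyperbolic spaces and the positive definite matrices with the affine-invariant metric. Operation (f), applied to an equilateral set, gives all finite metric spaces.

\begin{thm}\label{thm:main}
For $R\subset(0,\infty)$, the following are equivalent:
\begin{enumerate}[label=\upshape(\roman*)]
\item The closure of $R$ contains $(0,r_0)$ for some $r_0>0$.
\item For every $S\in\Cl$, the only finite signed measure $\eta$ on $S$ with $\K_\eta(r)=0$ for all $r\in R$ is $\eta=0$.
\item $\mathbf B_R$ is separating on every $S\in\Cl$.
\item $\mathbf B_R$ is separating on every compact subset of $\ell^2$.
\end{enumerate}
\end{thm}

The inclusion in \cite[Theorem 2.10]{vD26a} is statement (iii) for $R=(0,\infty)$ and closed subsets of a Hilbert space. Christensen's theorem is the case in which $S$ is the whole Hilbert space and $R=(0,r_0)$. The implication (ii)$\Rightarrow$(iii) follows from \eqref{eq:K}, and (iii)$\Rightarrow$(iv) is trivial. We prove (i)$\Rightarrow$(ii) in Section~\ref{sec:suff} and (iv)$\Rightarrow$(i) in Section~\ref{sec:nec}.

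The theorem also sharpens the known result for spaces of negative type.

\begin{cor}
Suppose that $d^p$ is conditionally negative definite for some $p>0$, as holds on subsets of $L^q$ with $1\le q\le2$. If $R$ satisfies {\upshape(i)}, then the conclusions of {\upshape(ii)} and {\upshape(iii)} hold on $(S,d)$.
\end{cor}

\begin{proof}
By Schoenberg's embedding theorem \cite{Sch1}, $(S,d^{p/2})$ is isometric to a subset of a Hilbert space. The set $\{r^{p/2}:r\in R\}$ again satisfies (i).
\end{proof}

The class $\Cl$ contains spaces to which no argument based on a positive definite function of the distance applies.

\begin{example}\label{ex:cyl}
Let $f$ be continuous and suppose that $f(d^2)$ is a positive definite kernel on $\mathbb S^1\times\ell^2\in\Cl$. We show that $f$ is constant. By \cite{Sch2}, every continuous radial positive definite function on $\ell^2$ has the form $\int e^{-t\|h\|^2}\nu(dt)$ for a finite nonnegative measure $\nu$ on $[0,\infty)$. Hence $f(s)=\int e^{-ts}\nu(dt)$. Put $c_k(t)=\int_{-\pi}^\pi e^{-t\theta^2}\cos(k\theta)\,d\theta$. Integrating the kernel against a character of the circle in each variable shows that
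\[
h\mapsto\int_{-\pi}^\pi f(\theta^2+\|h\|^2)\cos(k\theta)\,d\theta=\int e^{-t\|h\|^2}c_k(t)\,\nu(dt)
\]
is positive definite on $\ell^2$. By uniqueness of Laplace transforms, $c_k\ge0$ holds $\nu$-almost everywhere for every $k$. For $t>0$, two integrations by parts give $k^2c_k(t)\to-4\pi te^{-\pi^2t}$ along even $k$; this is the known failure of the Gaussian kernel on the circle \cite{DMO}. Thus $\nu$ is concentrated at zero. In particular, no power of $d$ is conditionally negative definite.
\end{example}

\subsection{Approximate Gaussian embeddings}\label{sec:suff}

Curvature prevents $e^{-td^2}$ from being positive definite for all $t$ \cite{FLH}. Information on small distances determines the integrals of this kernel only up to errors $O(e^{-ct})$ in any case, so errors of that size can be allowed in the embedding. Call a family of bounded Borel functions \emph{total on $U$} if it is annihilated by no nonzero finite signed measure concentrated on $U$.

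\begin{definition}
The space $(S,d)$ has \emph{property} (G) if there are $c>0$ and, for all large $t$, continuous maps $\Phi_t$ from $S$ into real Hilbert spaces $\mathcal H_t$ such that the following hold as $t\to\infty$.
\begin{enumerate}[label=(G\arabic*)]
\item $\sup_{x,y}\big|\ip{\Phi_t(x)}{\Phi_t(y)}-e^{-td^2(x,y)}\big|=O(e^{-ct})$.
\item Every $y\in S$ has an open neighborhood $U_y$ and a family $\Gamma_y$ of bounded real Borel functions on $S$, total on $U_y$, such that for each $g\in\Gamma_y$ there are $v_t\in\mathcal H_t$ with
\[
\|v_t\|=O(1),\qquad \sup_x\big|\ip{v_t}{\Phi_t(x)}-g(x)e^{-td^2(x,y)}\big|=O(e^{-ct}).
\]
\end{enumerate}
The implied constants in (G2) may depend on $y$ and $g$.
\end{definition}

We need a classical fact on Laplace transforms, which we derive from Phragm\'en's inversion formula.

\begin{lemma}\label{lem:lap}
Let $\rho$ be a finite signed measure on $[0,\infty)$ with $L(t):=\int e^{-tu}\rho(du)=O(e^{-ct})$ as $t\to\infty$. Then $\rho([0,s))=0$ for $0<s\le c$.
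\end{lemma}

\begin{proof}
Let $s<c$ with $\rho(\{s\})=0$. Expanding the exponential gives
\[
\int\big(1-\exp(-e^{t(s-u)})\big)\rho(du)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}e^{kts}L(kt).
\]
As $t\to\infty$, the left side tends to $\rho([0,s))$ and the right side is $O(e^{-t(c-s)})$. Left-continuity covers the remaining values of $s$.
\end{proof}

\begin{prop}\label{prop:G}
Suppose that $S$ has property {\upshape(G)} and that $\K_\eta$ vanishes on a dense subset of $(0,r_0)$. Then $\eta=0$.
\end{prop}

\begin{proof}
By left-continuity, $\K_\eta=0$ on $(0,r_0]$. The image of $\eta\otimes\eta$ under $d^2$ therefore vanishes on $[0,r_0^2)$, and so $\iint e^{-td^2}d\eta\,d\eta=O(e^{-r_0^2t})$. Put $m_t=\int\Phi_t\,d\eta$ and $c'=\min(c,r_0^2)/2$. Then (G1) gives $\|m_t\|=O(e^{-c't})$. For $y\in S$ and $g\in\Gamma_y$, (G2) yields
\[
\int g(x)e^{-td^2(x,y)}\eta(dx)=\ip{v_t}{m_t}+O(e^{-ct})=O(e^{-c't}).
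\]
Choose $r>0$ with $r^2\le c'$ and $B_r(y)\subset U_y$. Lemma~\ref{lem:lap}, applied to the image of $g\eta$ under $d^2(\cdot,y)$, shows that $\int_{B_r(y)}g\,d\eta=0$. Since $r$ does not depend on $g$, the restriction of $\eta$ to $B_r(y)$ is zero. Countably many such balls cover $S$.
\end{proof}

It remains to verify (G) on $\Cl$.

\begin{lemma}\label{lem:ops}
Property {\upshape(G)} is preserved by the operations {\upshape(d)--(f)} of Definition~\ref{def:C}.
\end{lemma}

\begin{proof}
For a subset, restrict all maps and functions. Totality is retained because the push-forward of signed measures under an inclusion is injective. Rescaling the metric amounts to rescaling $t$. Operation (f) preserves the topology and changes $e^{-td^2}$ by at most $e^{-tr^2}$.

For a product, take the tensor products of the maps $\Phi_t$, of the vectors $v_t$ and of the functions $g$. The error bounds follow because all factors are bounded. Suppose that $\eta$ is concentrated on $U_{y_1}\times U_{y_2}$ and annihilates every $g_1\otimes g_2$. For fixed $g_2$, the measure $A\mapsto\int_{A\times S_2}g_2\,d\eta$ annihilates $\Gamma_{y_1}$, so it is zero. For fixed $A$, the measure $\eta(A\times\cdot)$ then annihilates $\Gamma_{y_2}$, so it is zero as well. Hence $\eta=0$.
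\end{proof}

\begin{lemma}\label{lem:hilb}
A separable Hilbert space $H$ has property {\upshape(G)}.
\end{lemma}

\begin{proof}
Regard $H$ as real. Let $E(h)=\bigoplus_{k\ge0}h^{\otimes k}/\sqrt{k!}$ and $\Phi_t(x)=e^{-t\|x\|^2}E(\sqrt{2t}\,x)$. This is the usual Fock embedding, and it satisfies (G1) without error. For $y,a\in H$, consider in the complexified space the vector
\[
e^{-t\|y\|^2}E\big(\sqrt{2t}\,y+\im a/\sqrt{2t}\big).
\]
Its norm is $e^{\|a\|^2/(4t)}$, and its inner product with $\Phi_t(x)$ is $e^{\im\ip ax}e^{-t\|x-y\|^2}$. Its real and imaginary parts give (G2) for the functions $\cos\ip a\cdot$ and $\sin\ip a\cdot$. These are total by uniqueness of characteristic functionals.
\end{proof}

\begin{lemma}\label{lem:sph}
The spaces in Definition~\ref{def:C}{\upshape(b)} have property {\upshape(G)}.
\end{lemma}

\begin{proof}
On the sphere, let $\iota$ be the inclusion into the Hilbert space, so that $\cos d(x,y)=\ip{\iota x}{\iota y}$. On a projective space, let $\iota x$ be the orthogonal projection onto the line $x$, viewed as a unit vector in the real Hilbert space of self-adjoint Hilbert--Schmidt operators. We scale the projective metric to be twice the angle between lines, so that $\cos d(x,y)=2\ip{\iota x}{\iota y}-1$. In both cases $0\le d\le\pi$, and $\iota$ is a homeomorphism onto its image.

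The periodized Gaussian $\vartheta_t(\theta)=\sum_{l\in\mathbb Z}e^{-t(\theta+2\pi l)^2}$ equals $e^{-t\theta^2}+O(e^{-\pi^2t})$ uniformly on $[0,\pi]$. With $q=e^{-1/(4t)}$, Poisson summation and Jacobi's triple product identity give
\[
2\sqrt{\pi t}\,\vartheta_t(\theta)=\sum_{k\in\mathbb Z}q^{k^2}e^{\im k\theta}=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos\theta+q^{4j-2}).
\]
Put $s_j=1/\cosh((2j-1)/(4t))$, and note that $\sum_js_j\le1/\sinh(1/(4t))\le4t$. Let $\sigma_j=s_j$ for the sphere and $\sigma_j=2s_j/(1-s_j)$ for a projective space. Then
\[
\frac{\vartheta_t(d(x,y))}{\vartheta_t(0)}=\prod_{j\ge1}\frac{1+\sigma_j\ip{\iota x}{\iota y}}{1+\sigma_j}=\sum_{k\ge0}p_k\ip{\iota x}{\iota y}^k,
\]
where $p_k>0$ and $\sum_kp_k=1$. Hence $\Phi_t(x)=\bigoplus_k\sqrt{p_k}\,(\iota x)^{\otimes k}$ satisfies (G1).

The functions $g(x)=\ip a{\iota x}^m$, with $\|a\|=1$ and $m\ge0$, are total, since their integrals determine the characteristic functional of the image measure. For such $g$, put
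\[
v_t=\bigoplus_{k\ge0}\frac{p_k}{\sqrt{p_{k+m}}}\,a^{\otimes m}\otimes(\iota y)^{\otimes k},
\qquad\text{so that}\qquad
\ip{v_t}{\Phi_t(x)}=g(x)\frac{\vartheta_t(d(x,y))}{\vartheta_t(0)}.
\]
We must bound $\|v_t\|$. The sequence $\sigma_j$ decreases and satisfies $\sigma_j\ge s_j$ and $\sigma_j/(1+\sigma_j)\le2s_j$. The $p_k$ are proportional to the elementary symmetric functions $e_k$ of this sequence, and
\[
(k+1)e_{k+1}=\sum_{|I|=k}\Big(\prod_{i\in I}\sigma_i\Big)\sum_{j\notin I}\sigma_j\ge e_k\sum_{j>k}\sigma_j\ge(k+1)s_{2k+1}e_k.
\]
Thus $p_k/p_{k+1}\le e^{(k+1)/t}$, and so $p_k/p_{k+m}\le e^{m(k+m)/t}$. Consequently,
\[
\|v_t\|^2\le e^{m^2/t}\sum_kp_ke^{mk/t}=e^{m^2/t}\prod_j\frac{1+\sigma_je^{m/t}}{1+\sigma_j}\le\exp\Big(\frac{m^2}t+8t(e^{m/t}-1)\Big)=O(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:man}
The spaces in Definition~\ref{def:C}{\upshape(c)} have property {\upshape(G)}.
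\end{lemma}

The proof is in the Appendix. By Lemmas~\ref{lem:ops}--\ref{lem:man}, every $S\in\Cl$ has property (G). Proposition~\ref{prop:G} then gives (i)$\Rightarrow$(ii) in Theorem~\ref{thm:main}.

\subsection{Compact Hilbertian spaces on which omitted radii hide a measure}\label{sec:nec}

As in \cite{Davies}, we use an infinite product of finite configurations whose weights cancel on balls and are nearly positive. The new ingredient is a Euclidean configuration, made of two homothetic copies of a tree, in which the cancellation holds over almost the whole range of distances.

\begin{lemma}\label{lem:block}
Let $0<\epsilon<1/2$ and let $N\ge2$ be an integer. There are a finite set $V$, unit vectors $(u_v)_{v\in V}$ with nonnegative inner products, and nonzero weights $w(v)$ such that $\sum_vw(v)=1$, $\sum_v|w(v)|=(N+1)/(N-1)$ and
\begin{equation}\label{eq:cancel}
\sum_{v':\,\ip{u_v}{u_{v'}}>s}w(v')=0\qquad\text{for all }v\in V,\ s\in[\epsilon,1-\epsilon].
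\end{equation}
\end{lemma}

\begin{proof}
Choose $q\in(0,1)$ with $q^2>1-\epsilon$, and then an integer $L$ with $q^{L+1}\le\epsilon$. For words $\sigma,\sigma'\in\{1,\dots,N\}^L$, let $\ell(\sigma,\sigma')$ be $L$ minus the length of their longest common prefix. The matrix
\[
q^{\ell(\sigma,\sigma')}=q^L+\sum_{k=1}^L(q^{L-k}-q^{L-k+1})\,1\{\sigma_1=\sigma_1',\dots,\sigma_k=\sigma_k'\}
\]
is positive semidefinite. So is the matrix with entries $q^{\ell(\sigma,\sigma')+i+i'}$, indexed by $(\sigma,i),(\sigma',i')\in V:=\{1,\dots,N\}^L\times\{0,1\}$. Raise its diagonal entries with $i=1$ from $q^2$ to $1$. The result is the Gram matrix of unit vectors $u_v$. The weights
\[
w(\sigma,1)=\frac{N^{1-L}}{N-1},\qquad w(\sigma,0)=-\frac{N^{-L}}{N-1}
\]
have the required sum and absolute sum.

Given $s\in[\epsilon,1-\epsilon]$, let $m$ be the integer with $q^{m+1}\le s<q^m$. Then $2\le m\le L$. The inner product of $u_{(\sigma,i)}$ and $u_{(\sigma',i')}$ exceeds $s$ exactly when $\ell(\sigma,\sigma')\le m-i-i'$. The modified diagonal entries obey the same rule, since $q^2>s$. Because $0\le m-i-i'\le L$, exactly $N^{m-i-i'}$ words $\sigma'$ qualify. The sum in \eqref{eq:cancel} is therefore
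\[
\frac{N^{m-i-1}N^{1-L}-N^{m-i}N^{-L}}{N-1}=0.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:counter}
Let $r_1>r_2>\cdots$ tend to zero, and suppose that no $r_n$ lies in the closure of $R$. Then some compact $S\subset\ell^2$ carries mutually singular probability measures that agree on $\mathbf B_R$.
\end{prop}

\begin{proof}
Put $\Delta_n=r_n^2-r_{n+1}^2$. Choose $\epsilon_n\in(0,1/2)$ such that
\[
s_n(r):=(r_n^2-r^2)/\Delta_n\in[\epsilon_n,1-\epsilon_n]\qquad\text{for all }r\in R\cap(r_{n+1},r_n).
\]
For $n\ge1$, let $(V_n,u^n,w_n)$ be given by Lemma~\ref{lem:block} with $\epsilon=\epsilon_n$ and $N=2^n$. Let $V_0=\{-1,1\}$ and $w_0(\pm1)=\pm1$. Take orthonormal vectors $e_\alpha$ indexed by the finite strings $\alpha\in V_0\times\dots\times V_{n-1}$, $n\ge1$. On $\Sigma=\prod_{n\ge0}V_n$, define a map into a separable Hilbert space by
\[
x(\xi)=\bigoplus_{n\ge1}\sqrt{\Delta_n/2}\;e_{(\xi_0,\dots,\xi_{n-1})}\otimes u^n_{\xi_n}.
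\]
If $\xi_0\ne\xi_0'$, then $\|x(\xi)-x(\xi')\|=r_1$. If $\xi$ and $\xi'$ first differ at $n\ge1$, then
\begin{equation}\label{eq:dist}
\|x(\xi)-x(\xi')\|^2=r_n^2-\Delta_n\ip{u^n_{\xi_n}}{u^n_{\xi'_n}}\in[r_{n+1}^2,r_n^2].
\end{equation}
Thus $x$ is continuous and injective, and we identify $\Sigma$ with the compact set $S=x(\Sigma)$.

Let $\mathbb Q$ be the product of the probability vectors $|w_n|/\|w_n\|_1$, and let $W=\prod_{n\ge0}\|w_n\|_1<\infty$. For $n\ge1$ we have $\mathbb Q(w_n(\xi_n)<0)=1/(2^n+1)$. By the Borel--Cantelli lemma, $\varsigma(\xi)=\prod_n\operatorname{sign}w_n(\xi_n)$ is defined almost surely. Put $\eta=W\varsigma\,\mathbb Q$. Since each $w_k$ with $k\ge1$ sums to one, independence and dominated convergence give
\[
\eta\{\xi':\xi'_0=\xi_0,\dots,\xi'_n=\xi_n\}=\prod_{k=0}^nw_k(\xi_k).
\]
In particular, $\eta\ne0$ and $\eta(S)=0$.

Let $r\in R$. If $r>r_1$, every ball of radius $r$ equals $S$. Otherwise $r_{n+1}<r<r_n$ for some $n\ge1$, and \eqref{eq:dist} shows that
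\[
B_r(\xi)=\big\{\xi':\xi'_k=\xi_k\text{ for }k<n,\ \ip{u^n_{\xi_n}}{u^n_{\xi'_n}}>s_n(r)\big\}.
\]
This set has $\eta$-measure zero by \eqref{eq:cancel}. The positive and negative parts of $\eta$ have equal mass, and after normalization they are the required measures.
\end{proof}

If (i) fails, a sequence as in Proposition~\ref{prop:counter} exists, so (iv) fails. This completes the proof of Theorem~\ref{thm:main}. The theorem is exact with respect to the radii. We do not claim that $\Cl$ is the largest class of spaces for which it holds.

\section{Consequences for measure-theoretic inference}\label{sec:inf}

Outside Hilbertian geometry, the discrepancy measures of \cite{vD26a} involve a supremum or an integral over centers $y\in S$. On $\Cl$, one real parameter suffices. Fix any $\Lambda>0$ and put
\[
\gamma_\Lambda(\eta)=\sup_{0\le\lambda\le\Lambda}\Big|\iint(\lambda-d(x,y))_+\,\eta(dx)\,\eta(dy)\Big|.
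\]
Only pairs at distance less than $\Lambda$ contribute. Given an $S$-valued array $(\mathbb X_{t,T})$ and a weakly continuous family $(P_s)_{s\in[0,1]}$ of local marginal laws, write
\[
\mu_{T,u}=\frac1T\sum_{t=1}^{\lfloor uT\rfloor}\delta_{\mathbb X_{t,T}},\qquad\tilde\mu_u=\int_0^uP_s\,ds.
\]
Let $\|\eta\|_{BL}=\sup\{|\int f\,d\eta|:\|f\|_\infty+\operatorname{Lip}(f)\le1\}$. The convergence assumed next is the one studied for locally stationary processes in \cite[Corollary 3.3]{vD26a}.

\begin{cor}
Let $S\in\Cl$. Then $\gamma_\Lambda(\eta)=0$ only for $\eta=0$. If $\sup_u\|\mu_{T,u}-\tilde\mu_u\|_{BL}\to0$ in probability, then
\[
\sup_{u\in[0,1]}\gamma_\Lambda(\mu_{T,u}-u\mu_{T,1})\overset{p}{\longrightarrow}\sup_{u\in[0,1]}\gamma_\Lambda(\tilde\mu_u-u\tilde\mu_1),
\]
and the limit is zero if and only if $P_s$ does not depend on $s$.
\end{cor}

\begin{proof}
The double integral equals $\int_0^\lambda\K_\eta(r)\,dr$. If it vanishes for all $\lambda\le\Lambda$, then $\K_\eta=0$ almost everywhere on $(0,\Lambda)$, and Theorem~\ref{thm:main} gives $\eta=0$. The kernel $(\lambda-d)_+$ is symmetric, bounded by $\Lambda$ and $1$-Lipschitz in each variable. Hence
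\[
|\gamma_\Lambda(\eta)-\gamma_\Lambda(\eta')|\le(1+\Lambda)\,\|\eta+\eta'\|_{TV}\,\|\eta-\eta'\|_{BL},
\]
which gives the convergence. The limit vanishes exactly when $\tilde\mu_u=u\tilde\mu_1$ for all $u$. Integrating bounded continuous functions and differentiating in $u$ shows that this is equivalent to $P_u=\tilde\mu_1$ for all $u$.
\end{proof}

\section*{Appendix: proof of Lemma~\ref{lem:man}}

We use the method of weighted holomorphic functions and contour shifts from analytic microlocal analysis \cite{Sj}, as applied to Bergman kernels in \cite{BBS,RSV}. No novelty is claimed for this technique, and all the estimates we need are proved here. Steps 1--4 treat the case $M=M_0$ and $S=K$. Step 5 treats coverings. Below, $B(z,r)$ is a Euclidean ball in $\mathbb C^n$, and constants $C$ do not depend on $t$.

\paragraph{Step 1: complexification.}
By Grauert's theorem \cite{Grauert}, $M_0$ embeds as a closed real-analytic submanifold of some $\mathbb R^n$. The embedding need not be isometric. The nearest-point projection $P$ onto $M_0$ is real-analytic near $M_0$. The exponential map is real-analytic, so $d^2$ is real-analytic near the diagonal. Therefore
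\[
D(x,y)=d^2(Px,Py)+|(x-Px)-(y-Py)|^2
\]
is a symmetric real-analytic extension of $d^2$ to a neighborhood of $\{(x,x):x\in K\}$ in $\mathbb R^{2n}$. It equals a positive definite quadratic form in $x-y$, depending on $x$, plus $O(|x-y|^3)$. Let $\psi(z,\theta)$ be the holomorphic extension of $-D$, and put
\[
\phi(z)=\psi(z,\bar z),\qquad Q_z(u)=\sum_{i,j}\psi_{z_i\theta_j}(z,\bar z)u_i\bar u_j,\qquad b=\det(\psi_{z_i\theta_j}).
\]
We have $\psi(z,\bar w)=\overline{\psi(w,\bar z)}$. The function $\phi$ is real and vanishes on $K$, and $Q_z$ is positive definite for $z$ near $K$. Taylor's formula gives
\[
2\re\psi(z,\bar w)-\phi(z)-\phi(w)=-Q_z(w-z)+O(|w-z|^3).
\]
Write $\Omega_s=\{z\in\mathbb C^n:\operatorname{dist}(z,K)<s\}$. We can fix $\varrho,\kappa>0$ such that $\psi$ is holomorphic near the closure of $\bigcup_{x\in K}B(x,4\varrho)^2$ and, for $z,w\in\Omega:=\Omega_\varrho$ with $|z-w|<\varrho$,
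\begin{equation}\label{eq:gauss}
Q_z(u)\ge4\kappa|u|^2,\qquad\re\psi(z,\bar w)\le\tfrac12\phi(z)+\tfrac12\phi(w)-\kappa|z-w|^2.
\end{equation}

\paragraph{Step 2: an operator and its norms.}
With $dw$ denoting Lebesgue measure on $\mathbb C^n$, define
\begin{gather*}
k(z,w)=e^{t\psi(z,\bar w)}1\{|z-w|<\varrho\},\qquad\omega(dw)=(t/\pi)^nb(w,\bar w)e^{-t\phi(w)}dw,\\
Af(z)=\int_\Omega k(z,w)f(w)\,\omega(dw),\qquad k_y=k(\cdot,y).
\end{gather*}
By \eqref{eq:gauss} and Schur's test, $A$ is bounded on $L^2(\Omega,\omega)$. It is self-adjoint because $k$ is Hermitian. Fix a smooth $\chi:\mathbb C^n\to[0,1]$ that is $0$ on $K$ and $1$ outside $\Omega_{\varrho/2}$. For $0\le\delta\le1$, put
\[
\phi_\delta=\phi+\delta\chi,\qquad\|h\|_\delta=\sup_\Omega|h|e^{-t\phi_\delta/2}.
\]
Let $c_1=\kappa\varrho^2/32$. Define $\|h\|_*$ as the infimum of all $a\ge\|h\|_0$ with the following property: for each $z\in\Omega_{\varrho/2}$, some holomorphic $F$ on $B(z,\varrho/4)$ satisfies $|F-h|\le ae^{t\phi/2-c_1t}$ there. For $y\in K$ and every polynomial $g$ in $z$,
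\begin{equation}\label{eq:star}
\|Af\|_*\le C\|f\|_0,\qquad\|gk_y\|_*\le\sup_\Omega|g|.
\end{equation}
Indeed, the corresponding bounds on $\|\cdot\|_0$ follow from \eqref{eq:gauss}. For $Af$, take $F(w)=\int_{B(z,\varrho/2)}e^{t\psi(w,\bar w')}f(w')\,\omega(dw')$. The omitted part of the integral has $|w-w'|\ge\varrho/4$, and \eqref{eq:gauss} bounds it as required. For $gk_y$, take $F=gk_y$ if $|z-y|<\varrho/2$ and $F=0$ otherwise.

\paragraph{Step 3: a contraction estimate.}
We claim that for every sufficiently small $\delta>0$ and all large $t$,
\begin{equation}\label{eq:contr}
\|(1-A)h\|_\delta\le\tfrac12\|h\|_\delta+Ce^{-\delta t/2}\|h\|_*.
\end{equation}
Outside $\Omega_{\varrho/2}$ we have $\chi=1$, and the required pointwise bound follows from \eqref{eq:star}. Fix $z\in\Omega_{\varrho/2}$, normalize so that $\|h\|_*=1/2$, and take $F$ as above with $a=1$. On $B(z,\varrho/4)$,
\[
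|F|\le2e^{t\phi/2},\qquad|F|\le\Xi\,e^{t\phi_\delta/2},\qquad\text{where }\Xi=\|h\|_\delta+e^{-c_1t}.
\]
Let $\varrho_1<\varrho/4$ be a small constant, chosen below independently of $\delta$. Let $\beta$ be a smooth radial cutoff with values in $[0,1]$, supported in $|u|\le\varrho_1$ and equal to $1$ on $|u|\le\varrho_1/2$. For small $\tau\in\mathbb C^n$, set
\begin{gather*}
\Theta(w,\theta)=e^{t\psi(z,\theta)-t\psi(w,\theta)}b(w,\theta)F(w),\\
Z(\tau)=(t/\pi)^n\int\beta(u)\,\Theta(z+u,\bar z+\bar u+\tau)\,du.
\end{gather*}
Call a quantity \emph{negligible} if it is $O(e^{t\phi(z)/2-c_2t})$ uniformly in $z$ and $h$, for some $c_2\in(0,c_1]$ independent of $\delta$. By the choice of $F$ and \eqref{eq:gauss}, both $F(z)-h(z)$ and $Z(0)-Ah(z)$ are negligible.

Since $\Theta$ is holomorphic, $Z$ is holomorphic, and $\partial_{\tau_j}$ acts on $\Theta(z+u,\bar z+\bar u+\tau)$ as $\partial_{\bar u_j}$ does. Integration by parts moves this derivative onto $\beta$, so only $|u|\ge\varrho_1/2$ contributes to $\partial_{\tau_j}Z$. By \eqref{eq:gauss},
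\[
|\Theta(z+u,\bar z+\bar u+\tau)|\le C\exp\big(t\phi(z)/2-\kappa t|u|^2+Ct|\tau|\big).
\]
Hence there is $\tau_0=\tau_0(\varrho_1)>0$ such that $Z(\tau)-Z(0)$ is negligible for $|\tau|\le\tau_0$.

For small $\delta$, the inverse function theorem gives $\tau$ with $|\tau|\le C\delta$, uniformly in $z$, such that
\[
\psi_z(z,\bar z+\tau)=\psi_z(z,\bar z)+\delta\,\partial_z\chi(z)=\partial_z\phi_\delta(z).
\]
Put $\theta_0=\bar z+\tau$ and $E(u)=\delta|u|^2+|u|^3$. Taylor's formula yields
\begin{align*}
\tfrac12\phi_\delta(z+u)-\tfrac12\phi_\delta(z)&=\re[\psi(z+u,\theta_0)-\psi(z,\theta_0)]+\tfrac12Q_z(u)+O(E(u)),\\
\psi(z,\theta_0+\bar u)-\psi(z+u,\theta_0+\bar u)&=\psi(z,\theta_0)-\psi(z+u,\theta_0)-Q_z(u)+O(E(u)),
\end{align*}
with constants independent of $\varrho_1$ and $\delta$. In the first line, the linear terms agree by the choice of $\tau$. The holomorphic function $G(u)=F(z+u)e^{t\psi(z,\theta_0)-t\psi(z+u,\theta_0)}$ thus satisfies $G(0)=F(z)$ and
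\begin{gather*}
|G(u)|\le\Xi\exp\big(t\phi_\delta(z)/2+tQ_z(u)/2+CtE(u)\big),\\
\Theta(z+u,\theta_0+\bar u)=G(u)\,e^{-tQ_z(u)+O(tE(u))}\big(b(z,\bar z)+O(\delta+|u|)\big).
\end{gather*}
We compare $Z(\tau)$ with
\[
Z_0=(t/\pi)^nb(z,\bar z)\int\beta(u)G(u)e^{-tQ_z(u)}du.
\]
Averaging over the rotations $u\mapsto e^{\im\alpha}u$ replaces $G(u)$ by $G(0)$. Since $\int e^{-tQ_z}du=(\pi/t)^n/b(z,\bar z)$, we get $Z_0=F(z)(1+o(1))$ uniformly as $t\to\infty$. Choose $\varrho_1$, and an upper bound for $\delta$, so that the two errors $O(E(u))$ in the exponents total at most $\kappa|u|^2$ on $|u|\le\varrho_1$. Then
\begin{align*}
|Z(\tau)-Z_0|&\le C\,\Xi\,e^{t\phi_\delta(z)/2}\,t^n\int\big(tE(u)+\delta+|u|\big)e^{-\kappa t|u|^2}du\\
&\le C(\delta+t^{-1/2})\,\Xi\,e^{t\phi_\delta(z)/2}.
\end{align*}
Once $\delta$ is small enough that $|\tau|\le\tau_0$, these bounds combine to
\[
|h(z)-Ah(z)|\,e^{-t\phi_\delta(z)/2}\le(C\delta+o(1))\,\Xi+Ce^{-c_2t}.
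\]
This proves \eqref{eq:contr} when also $C\delta\le1/4$ and $\delta\le2c_2$.

\paragraph{Step 4: the embedding.}
The smooth nonnegative function $\chi$ vanishes on $K$, so $\chi(w)\le C|w-y|^2$ for $y\in K$. Fix $\delta$ as in Step 3 and so small that $\delta\chi(w)\le\kappa|w-y|^2$. By \eqref{eq:star}, $\|(1-A)h\|_*\le C_1\|h\|_*$ for some $C_1\ge2$. Let $J$ be the largest odd integer with $C_1^J\le e^{\delta t/4}$.

For $y\in K$ and a polynomial $g$ with real coefficients, put $h=gk_y$ and $h_j=(1-A)^jh$. Iterating \eqref{eq:contr} gives, uniformly in $y$,
\begin{equation}\label{eq:iter}
\|h_j\|_\delta\le C_g\big(2^{-j}+e^{-\delta t/4}\big),\qquad0\le j\le J.
\end{equation}
Because $J$ is odd, the polynomial $p(s)=\sum_{j=0}^{J-1}(1-s)^j=(1-(1-s)^J)/s$ is positive on $\mathbb R$. We may therefore define
\[
\Phi_t(x)=p(A)^{1/2}k_x,\qquad v_t=p(A)^{1/2}h
\]
in $L^2(\Omega,\omega)$. The map $\Phi_t$ is continuous by dominated convergence. For $x\in K$ we have $\phi_\delta(x)=0$, and
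\[
\ip{v_t}{\Phi_t(x)}=(Ap(A)h)(x)=h(x)-h_J(x)=g(x)e^{-td^2(x,y)}+O(e^{-ct}).
\]
This holds uniformly in $x,y\in K$, with $c>0$ independent of $g$. It uses \eqref{eq:iter}, the linear growth of $J$ in $t$, and the fact that $d(x,y)$ is bounded away from zero when $|x-y|\ge\varrho$. Regard $L^2(\Omega,\omega)$ as a real Hilbert space by taking the real part of the inner product. The case $g=1$ is then (G1). Moreover, by \eqref{eq:gauss} and \eqref{eq:iter},
\[
\|v_t\|^2=\sum_{j<J}\ip{h_j}{h}\le C_g\sum_{j<J}\|h_j\|_\delta\;t^n\int e^{t\delta\chi(w)/2-\kappa t|w-y|^2}dw=O(1).
\]
Polynomials are total on $K$, so (G2) holds.

\paragraph{Step 5: coverings.}
In the general case, define $\psi$ and $\chi$ from $M_0$ as above. The set
\[
\{(z,x)\in\Omega_{4\varrho}\times M:P(\re z)=\Pi x\}
\]
is a covering space of $\Omega_{4\varrho}$, and $S=\Pi^{-1}(K)$ is identified with the part lying over $K$. Replace each $\Omega_s$ by its preimage, and lift all functions and Lebesgue measure. Read $B(z,r)$ as the sheet through $z$ over the Euclidean ball, and read $|z-w|<\varrho$ as $w\in B(z,\varrho)$. Every pointwise estimate in Steps 2--4 involves only one such sheet, so it holds with the same constants. Schur's test applies unchanged.

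Let $x,y\in S$. If $y\in B(x,\varrho)$, projecting the segment by $P$ and lifting it gives $d(x,y)\le C\varrho$. Take $\varrho$ so small that $C\varrho$ is below the injectivity radius on $K$; then $d(x,y)=d(\Pi x,\Pi y)$. If $y\notin B(x,\varrho)$, then $d(x,y)$ is bounded away from zero, because all sufficiently short paths from $x$ stay in that sheet, uniformly in $x$. Thus $k(x,y)=e^{-td^2(x,y)}+O(e^{-ct})$ on $S\times S$, as Step 4 requires. The lifted polynomials are bounded on $S$ and total on $U_y=S\cap B(y,\varrho)$. Hence $S$ has property (G). \qed

\end{document}
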